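\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\HH}{\mathbb H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\ISh}{\mathcal I^{\mathrm{Sh}}}
\newcommand{\IHe}{\mathcal I^{\mathrm{He}}}
\newcommand{\BR}{\mathfrak{BR}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Hel}{D_{\mathrm H}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
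\DeclareMathOperator*{\argmax}{argmax}

\title{Sharp Regret Bounds for Information-Directed\\ Reinforcement Learning in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of information-directed sampling (IDS) depends on what the agent is asked to learn. We construct a learning target with which IDS attains the optimal rate in linear Markov decision processes (MDPs). The target consists of the features along an optimal trajectory, with most of them erased by an online outlier removal rule. Suppose the features have dimension $d$ and take $N$ values. For every prior with independent layers, the Bayesian regret over $L$ episodes of length $H$ is $\tilde O(\sqrt{dH^3L\log N}+dH^3\log N)$. A lower bound matches the leading term, including its dependence on $N$. For arbitrary bounded features we obtain $\tilde O(d\sqrt{H^3L}+d^2H^3)$. The same bounds hold for a regularized version that plans by dynamic programming. Changing the target is necessary: we show that the $\tilde O(\sqrt{S^3A^2H^4L})$ bound of \citet{HL} for IDS that learns a whole tabular environment is tight up to a logarithmic factor.
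\end{abstract}

\section{Introduction}
Information-directed sampling \citep{RV18} explores by minimizing the \emph{information ratio}, the squared expected regret of a decision divided by the information it yields about a \emph{learning target}. In linear bandits with $N$ actions in dimension $d$, the optimal action is a good target. It gives regret $O(\sqrt{dL\log N})$ over $L$ rounds \citep{RV16}.

For episodic reinforcement learning (RL), \citet{HL} gave the first guarantees for IDS that are uniform over priors with independent layers. With $S$ states and $A$ actions, their \texttt{vanilla-IDS} and \texttt{regularized-IDS} target the whole environment and have regret $\tilde O(\sqrt{S^3A^2H^4L})$. For a surrogate target they state bounds of $\tilde O(\sqrt{S^2A^2H^4L})$ in tabular MDPs and $\tilde O(d\sqrt{H^4L})$ in linear MDPs. They ask whether some form of IDS reaches the tabular minimax rate $\sqrt{SAH^3L}$.

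We first show that their whole-environment bound cannot be improved by a better analysis. Both algorithms can incur regret $\Omega(\min\{HL,\sqrt{S^3A^2H^4L}\})$ (Theorem~\ref{thm:vanilla}).

Our main result concerns a new target. For linear MDPs whose features take $N\ge2$ values, the resulting algorithm, \texttt{erasure-IDS}, satisfies
\[
\BR_L=\tilde O\big(\sqrt{dH^3L\log N}+dH^3\log N\big)
\]
(Theorem~\ref{thm:main}). In our bounds, $\tilde O$ hides only powers of $\log(dHL)$. No algorithm has a better leading term in the worst case (Theorem~\ref{thm:lower}). One may replace $N$ by a covering number, whose logarithm is always $\tilde O(d)$. The leading term therefore improves on $d\sqrt{H^4L}$ by a factor $\sqrt H$ for every feature map, and by $\sqrt{dH}$ when $N$ is polynomial in $d,H,L$. In the tabular special case the second term can be dropped, giving $\tilde O(\sqrt{SAH^3L})$ for every $L$.

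\paragraph{Related work}
The role of the learning target was developed by \citet{DV} and \citet{Lu}. \citet{Mor} identified errors in the surrogate construction and the linear covering argument of \citet{HL}. We use neither. Their own bounds concern Thompson sampling (TS) and contain a prior-dependent additive term. \citet{GH} proved that TS has regret $\tilde O(\sqrt{SAH^3L}+S^2AH^2)$ in tabular MDPs and has leading term $\tilde O(d\sqrt{H^3L})$ in linear \emph{mixture} MDPs. They allow correlated layers, which we do not. Their analysis uses confidence sets and does not cover IDS or linear MDPs.

For linear MDPs, the best published bounds we know are frequentist: $\tilde O(d\sqrt{H^3L}+d^7H^8)$ by \citet{He} and, after rescaling rewards, $\tilde O(d\sqrt{H^3L}+d^6H^6)$ by \citet{AJZ}. Both match the lower bound of \citet{ZGS}, which uses exponentially many features. Frequentist guarantees are of a stronger kind than ours. Compared with the Bayesian bounds they imply, ours has a smaller leading term when $\log N\ll d$, and a lower-order term of at most $\tilde O(d^2H^3)$. For tabular MDPs, the minimax lower bound is proved by \citet{Dom} and attained at all sample sizes by \citet{ZCLD}.

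Several of our tools come from earlier work. The posterior law of an optimal trajectory guides exploration in \citet{TLO}, and \citet{BS} add up information over the coordinates of an optimal decision. Our decoupling lemma is a variance-sensitive form of the trace argument of \citet{RV16}. Summing variances along a trajectory follows \citet{AOM}, and using Hellinger distance in a regularized objective follows \citet{Fos}. Removing points of high leverage under a volume potential is due to \citet{DuV}. Here the removal runs along the posterior martingale, at several scales, and determines what the agent tries to learn.

\section{Preliminary}
\paragraph{Finite-horizon MDPs}
An environment $\cE$ has a countable state space $\cS$, a finite action space $\cA$, a horizon $H\ge2$, known rewards $r_h:\cS\times\cA\to[0,1]$ and unknown transition kernels $P_1,\dots,P_H$. As in \citet{HL}, the prior is known and makes $P_1,\dots,P_H$ independent. It is otherwise arbitrary.

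\paragraph{Linear MDPs}
In a linear MDP \citep{Jin}, $P_h(\cdot|s,a)=\langle\phi(s,a),\psi_h(\cdot)\rangle$ for a known map $\phi:\cS\times\cA\to\mathbb R^d$ and unknown signed measures $\psi_h$. Rewards need not be linear. Let $\cZ$ be the range of $\phi$ and $N=|\cZ|$. We take $N$ finite except in Corollary~\ref{cor:cover}. Write $P_h(z)$ for the next-state law at feature $z$, and $P_h(z)f$ for the mean of $f$ under it.

We may assume that $\cZ$ spans $\mathbb R^d$. As a basis, take $d$ elements of $\cZ$ with the largest absolute determinant (a barycentric spanner, \citealp{AK}). By Cramer's rule, in these coordinates
\begin{equation}\label{eq:basis}
e_1,\dots,e_d\in\cZ\subseteq[-1,1]^d,\qquad P_h(z)=\sum_{i=1}^dz_iP_h(e_i).
\end{equation}
Tabular MDPs are the case $\cZ=\{e_1,\dots,e_d\}$ with $d=N=SA$.

\paragraph{Interaction protocol}
A policy is a distribution over deterministic Markov policies. In episode $\ell$ the agent chooses a policy $\pi^\ell$, draws from it, and runs the draw from a fixed state $s_1$. The record $\cH_\ell$ contains the draw and the trajectory $(s_1^\ell,a_1^\ell,\dots,s_{H+1}^\ell)$. Put $z_h^\ell=\phi(s_h^\ell,a_h^\ell)$ and $\cD_\ell=(\cH_1,\dots,\cH_{\ell-1})$. We write $\PP_\ell,\E_\ell$ for conditioning on $\cD_\ell$.

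The mean MDP $\bar\cE_\ell$ has kernels $\bar P_{\ell h}=\E_\ell[P_h]$. The likelihood factorizes over layers, so the layers stay independent under the posterior. Hence, given $\cD_\ell$ and for any policy,
\begin{equation}\label{eq:indep}
\text{the trajectory is distributed as in $\bar\cE_\ell$, and $z_h^\ell$ is independent of $P_h$.}
\end{equation}

\paragraph{Bayesian regret}
Let $V^\cE_\pi$ be the expected total reward of $\pi$ in $\cE$, and let $\pi^*$ be a deterministic optimal policy for $\cE$. By \eqref{eq:indep}, the one-episode regret and the Bayesian regret are
\[
\Delta_\ell(\pi)=\E_\ell[V^\cE_{\pi^*}]-V^{\bar\cE_\ell}_\pi,\qquad \BR_L=\E\sum_{\ell=1}^L\Delta_\ell(\pi^\ell).
\]

\paragraph{Notations}
Entropy and mutual information are $\HH$ and $\II$, and $\II^\pi_\ell$ is mutual information under $\PP_\ell$ when $\pi$ is played. The squared Hellinger distance is $\Hel^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, and it is at most $\KL(p\|q)$. Optimizers are selected measurably. When $\cS$ is infinite, we assume that those defining an algorithm exist. Throughout,
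\[
m=\lceil\log_2H\rceil+1,\quad n_j=2^{j-1}d\ \ (j\in[m]),\quad n=n_m,\quad \gamma=(4mdH^2L)^{-2},\quad \iota=\log(1+1/\gamma).
\]
Note that $dH\le n<2dH$.

\section{Learning the whole environment}
The \texttt{vanilla-IDS} of \citet{HL} minimizes $\Delta_\ell(\pi)^2/\II_\ell^\pi(\cE;\cH_\ell)$. Their \texttt{regularized-IDS} maximizes $V_\pi^{\bar\cE_\ell}+\lambda\II_\ell^\pi(\cE;\cH_\ell)$. The analysis multiplies an information ratio $O(SAH^3)$ by a total information $\tilde O(S^2AH)$. The resulting rate is attained.

\begin{theorem}[Lower bound for the whole environment]\label{thm:vanilla}
Let $S\ge16$, $A\ge2$, $H\ge8\log_2S$ and $L\ge1$. There is a prior over tabular MDPs, independent across all $(h,s,a)$, under which \texttt{vanilla-IDS}, and \texttt{regularized-IDS} with any $\lambda>0$, satisfy
\[
\BR_L\ge c\min\big\{HL,\sqrt{S^3A^2H^4L}\big\},
\]
where $c>0$ is an absolute constant.
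\end{theorem}
Appendix~\ref{app:vanilla} gives the proof. One part of the MDP hides a few good actions, and another has many unknown parameters that do not affect rewards. The second part is always more informative, so IDS never enters the first.

\section{Learning a partially erased trajectory}
Let $(s_1^*,a_1^*,\dots,s_{H+1}^*)$ be one trajectory of $\pi^*$ in $\cE$. It is drawn once, independently of the agent's data given $\cE$, and is never observed. Put $Z_h=\phi(s_h^*,a_h^*)$.

The features $Z_1,\dots,Z_H$ can carry $H\log N$ nats, while the optimal rate leaves room for only $\tilde O(\log N)$ at information ratio $dH^3$. We therefore keep a typical $Z_h$ with probability about $1/H$. Features in directions that the others cover poorly are kept more often, because a small set of them may account for most of the variance of the value function.

\subsection{An outlier removal approach}
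\paragraph{Learning target}
Let $\mu_{\ell h}(z)=\PP_\ell(Z_h=z)$, and for $G\subseteq\cZ$ let
\[
\Sigma_{\ell h}(G)=\gamma I+\sum_{z\in G}\mu_{\ell h}(z)zz^\top .
\]
Set $G^m_{\ell h}=\cZ$. For $j<m$, start from $G^j_{0h}=\cZ$ and choose
\begin{equation}\label{eq:peel}
G^j_{\ell h}\in\argmin_{G\subseteq G^j_{\ell-1,h}}\big\{\log\det\Sigma_{\ell h}(G)+n_j\,\mu_{\ell h}(\cZ\setminus G)\big\}.
\end{equation}
The weight of a feature is $\omega_{\ell h}(z)=\min\{n_j:z\in G^j_{\ell h}\}$. It is determined by $\cD_\ell$ and is nondecreasing in $\ell$. Let $u$ be uniform on $[n]$, unobserved, and independent of the environment and of all trajectories. The target for layer $h$ is
\[
\chi_{\ell h}=(u,Y_{\ell h}),\qquad
Y_{\ell h}=\begin{cases}Z_h&\text{if }u\le\omega_{\ell h}(Z_h),\\ \bot&\text{otherwise.}\end{cases}
\]

\paragraph{Information gain}
We measure information by
\[
\ISh_\ell(\pi)=2\sum_{h=1}^H\big[\II_\ell^\pi(\chi_{\ell h};\cH_\ell)+\II_\ell^\pi(\chi_{\ell h};\cH_\ell\mid P_h)\big].
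\]
The conditional term accounts for the fact that the layers are no longer independent once the target is given. There is also a Hellinger version that is additive along trajectories. With $P^z_{\ell h}=\E_\ell[P_h\mid Z_h=z]$, define
\[
g_{\ell h}(y)=\frac1n\sum_{z}\mu_{\ell h}(z)\,\omega_{\ell h}(z)\,\Hel^2\big(P^z_{\ell h}(y),\bar P_{\ell h}(y)\big),\qquad
\IHe_\ell(\pi)=\E_\pi^{\bar\cE_\ell}\sum_{h=1}^Hg_{\ell h}(\phi(s_h,a_h)).
\]
Features with $\mu_{\ell h}(z)=0$ are omitted from all such sums.

\begin{proposition}\label{prop:proxy}
For every policy, $\IHe_\ell(\pi)\le\ISh_\ell(\pi)$.
\end{proposition}

\paragraph{Erasure IDS}
Let $\cI_\ell$ be either $\ISh_\ell$ or $\IHe_\ell$. The ratio form and the regularized form of \texttt{erasure-IDS} are, respectively,
\begin{equation}\label{eq:alg}
\pi^\ell\in\argmin_\pi\frac{(\Delta_\ell(\pi)-1/L)_+^2}{\cI_\ell(\pi)}
\qquad\text{and}\qquad
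\pi^\ell\in\argmax_\pi\big\{V_\pi^{\bar\cE_\ell}+\lambda\cI_\ell(\pi)\big\},
\end{equation}
where $0/0=0$ and $a/0=\infty$ for $a>0$. The regret of both is controlled by an information ratio in Lagrangian form and a cumulative information gain.

\begin{theorem}[Generic bound]\label{thm:generic}
Let $\Gamma,\Xi,\lambda_0>0$. Suppose that $\E\sum_{\ell}\cI_\ell(\pi^\ell)\le\Xi$ and that, almost surely for each $\ell$,
\begin{equation}\label{eq:lag}
\inf_\pi\{\Delta_\ell(\pi)-\lambda\cI_\ell(\pi)\}\le\Gamma/\lambda+1/L\qquad\text{for all }\lambda\ge\lambda_0 .
\end{equation}
Then the ratio form, and the regularized form with $\lambda=\lambda_0+\sqrt{\Gamma L/\Xi}$, satisfy
\[
\BR_L\le2\sqrt{\Gamma\Xi L}+2\lambda_0\Xi+1 .
\]
\end{theorem}
The proofs for this section are in Appendix~\ref{app:main}.

\begin{remark}
With $\IHe_\ell$, the regularized form is dynamic programming in $\bar\cE_\ell$ with rewards $r_h+\lambda g_{\ell h}\circ\phi$. Problem \eqref{eq:peel} is a submodular minimization over at most $N$ elements. The inputs $\bar P_{\ell h}$, $\mu_{\ell h}(z)$ and $\mu_{\ell h}(z)P^z_{\ell h}$ are posterior means of quantities obtained by planning in $\cE$. We assume they are exact and do not analyze Monte Carlo error.
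\end{remark}

\subsection{Linear MDPs}
From now on,
\[
\Gamma=96\,m\,dH^3,\qquad \Xi=12\,m\,\iota\log(NHL).
\]

\begin{lemma}[Information ratio]\label{lem:ratio}
Inequality \eqref{eq:lag} holds for $\IHe_\ell$ with $\lambda_0=\Gamma$. In tabular MDPs it holds with $\lambda_0=\Gamma/H$.
\end{lemma}
\begin{proof}[Proof sketch]
The full argument is in Appendix~\ref{app:ratio}.
\begin{itemize}
\item \emph{Step one.} We telescope a truncated value function of the augmented mean MDP along the optimal trajectory. What remains are transition errors at features where no truncation occurs.
\item \emph{Step two.} We write each such feature as a linear combination of the other untruncated features. This charges its error to their information, at the price of a leverage-weighted variance. Optimality in \eqref{eq:peel} controls the leverages even after the truncated features are deleted.
\item \emph{Step three.} The same argument, applied to a squared value function, bounds the total variance over the $H$ layers.\qedhere
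\end{itemize}
\end{proof}

\begin{lemma}[Cumulative information]\label{lem:info}
For any algorithm, $\E\sum_{\ell=1}^L\ISh_\ell(\pi^\ell)\le\Xi$.
\end{lemma}

By Proposition~\ref{prop:proxy}, both lemmas hold for both information gains. Theorem~\ref{thm:generic} now gives the main result.

\begin{theorem}[Regret bound for linear MDPs]\label{thm:main}
For every prior with independent layers and every $L\ge1$, both forms of \texttt{erasure-IDS}, with either information gain and with $\lambda$ as in Theorem~\ref{thm:generic}, satisfy
\[
\BR_L\le2\sqrt{\Gamma\Xi L}+2\Gamma\Xi+1,\qquad\text{where }\ \Gamma\Xi=1152\,m^2\iota\,dH^3\log(NHL).
\]
\end{theorem}

Large or infinite feature sets can be rounded. Let $\delta=(HL)^{-2}$. Let $N_\delta$ be the smallest number of representatives such that every state-action pair $x$ has a representative $x'$ with $\|P_h(\cdot|x)-P_h(\cdot|x')\|_1\le\delta$ for all $h$, almost surely under the prior. The \emph{rounded model} gives $x$ the feature and transitions of $x'$ and keeps its reward.

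\begin{corollary}\label{cor:cover}
Let $\phi$ be bounded. Run \texttt{erasure-IDS} as computed for the rounded model, acting arbitrarily after any history that is impossible in that model. Its regret in the true model is at most one plus the bound of Theorem~\ref{thm:main} with $N=N_\delta$. Moreover $\log N_\delta\le d\log(4dH^2L^2)$, so $\BR_L=\tilde O(d\sqrt{H^3L}+d^2H^3)$.
\end{corollary}

Under the usual normalization, $\|\phi\|_2\le1$ and $\|\sum_s\psi_h(s)f(s)\|_2\le\sqrt d$ whenever $|f|\le1$. A Euclidean $\delta/\sqrt d$-net of $\cZ$ then supplies representatives. If the features are $k$-sparse, or form a $\mathrm{poly}(d)$-Lipschitz image of $[0,1]^k$, then $\log N_\delta=\tilde O(k)$ and the leading term is $\tilde O(\sqrt{kdH^3L})$. This dependence on $k$ is necessary.

\begin{theorem}[Lower bound for linear MDPs]\label{thm:lower}
Let $H\ge2$, $L\ge1$, and let $k$ be an integer with $1\le k\le(d-1)/2$. There is a prior with independent layers over linear MDPs of dimension at most $d$, with $N\le d^k$, under which every algorithm has
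\[
\BR_L\ge2^{-10}\min\big\{HL,\sqrt{kdH^3L}\big\}.
\]
\end{theorem}
Take $k=\min\{\lfloor\log_dN\rfloor,\lfloor(d-1)/2\rfloor\}$ and put $\kappa=\min\{d,\log N\}$. For $N\ge d\ge3$ and $L\ge dH^3\kappa$, the optimal worst-case Bayesian regret over linear MDPs with at most $N$ features is then $\tilde\Theta(\sqrt{dH^3L\kappa})$, and \texttt{erasure-IDS} attains it.

\subsection{Tabular MDPs}
\begin{corollary}
In tabular MDPs, with $\lambda_0=\Gamma/H$, \texttt{erasure-IDS} satisfies $\BR_L\le4\sqrt{\Gamma\Xi L}+1=\tilde O(\sqrt{SAH^3L})$ for every $L\ge1$.
\end{corollary}
\begin{proof}
If $\Gamma\Xi\le H^2L$, then $\lambda_0\Xi\le\sqrt{\Gamma\Xi L}$ and Theorem~\ref{thm:generic} applies. Otherwise $\BR_L\le HL\le\sqrt{\Gamma\Xi L}$.
\end{proof}
Together with Theorem~\ref{thm:vanilla}, this shows that for large $L$ the change of target reduces the worst-case regret by a factor $S\sqrt{AH}$, up to logarithms.

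\section{Conclusion}
With a partially erased optimal trajectory as its target, IDS attains the optimal Bayesian rate in linear MDPs up to logarithmic factors. With the whole environment as its target, it can be polynomially worse. We do not know whether the term $dH^3\log N$ can be removed for general features, or whether the guarantee extends to priors with correlated layers.

\appendix
\section{Proofs for learning the whole environment}\label{app:vanilla}
We prove Theorem~\ref{thm:vanilla}. As shown by \citet{HL}, the chain rule and independence of layers give
\begin{equation}\label{eq:chain}
\II_\ell^\pi(\cE;\cH_\ell)=\E_\pi^{\bar\cE_\ell}\sum_h\mathsf i_{\ell h}(s_h,a_h),\qquad
\mathsf i_{\ell h}(x)=\E_\ell\KL\big(P_h(\cdot|x)\,\|\,\bar P_{\ell h}(\cdot|x)\big).
\end{equation}

\paragraph{Construction}
Let $k$ be the power of two in $(S/16,S/8]$. Let $\epsilon=c_0\min\{1,\sqrt{S^3A^2H^2/L}\}$ for a small absolute constant $c_0\le1/4$. At $s_1$, action $1$ leads to a waiting state in the \emph{search part}. Every other action leads to a uniformly random state of the \emph{nuisance part}.

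The search part follows \citet{Dom}. From the waiting state the agent can stay or move to the root of a known deterministic binary tree with $k$ leaves. Call $(h,s,a)$ a \emph{test} if $s$ is a leaf and $H/4<h\le H/2$. Every test is reachable, since $3+\log_2k\le H/8$. The number $J$ of tests satisfies $J\ge kAH/8\ge\max\{16,SAH/128\}$. Test $i$ leads to a good absorbing state with probability $1/2+\epsilon\beta_i$, and otherwise to a bad absorbing state. The $\beta_i$ are independent Bernoulli$(1/J)$ variables. At other layers the leaves lead to the bad state.

The nuisance part has states $(i,\pm)$ for $i\in[k]$. From any of its state-action pairs $x$ at layer $h$, the next index $i$ is uniform, and the sign is $+$ with probability $\vartheta_{hxi}$. All $\vartheta_{hxi}$ are uniform on $[0,1]$, independent of each other and of $\beta$.

We have used $4k+3\le S$ states, and the rest are unreachable. Rewards are paid only in the last $H'=\lceil H/2\rceil$ layers. They equal $1$ in the good state, $\bar p=1/2+\epsilon/J$ in nuisance states, and $0$ elsewhere.

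Consider an episode $\ell\le L$ before which the search part has never been entered. The posterior of $\beta$ is then its prior.

\paragraph{Regret}
Every policy has mean value at most $H'\bar p$, with equality if it enters the nuisance part. Some $\beta_i$ equals one with probability at least $1-1/e$. Hence every policy has
\begin{equation}\label{eq:gap}
\Delta_\ell(\pi)\ge H'\epsilon(1-1/e-1/J)\ge H\epsilon/4 .
\end{equation}

\paragraph{Information}
An episode in the search part performs at most one test. Bounding $\KL$ by the $\chi^2$ divergence, its information is at most
\begin{equation}\label{eq:search}
\frac{\epsilon^2/J}{\bar p(1-\bar p)}\le\frac{6\epsilon^2}J\le768c_0^2\min\{1,S^2AH/L\}.
\end{equation}
For $\vartheta\sim\mathrm{Beta}(a,b)$ with $a,b\ge1$, one Bernoulli$(\vartheta)$ sample has information
\[
\frac{a\,\zeta(a)+b\,\zeta(b)}{a+b}-\zeta(a+b)\ge\frac1{3(a+b)} .
\]
Here $\zeta(x)=\Psi(x+1)-\log x$, where $\Psi$ is the digamma function, and we used $\frac1{2x}-\frac1{12x^2}\le\zeta(x)\le\frac1{2x}$. So a parameter $\vartheta_{hxi}$ that has been sampled $T$ times yields at least $1/(3(T+2))$ when it is next sampled.

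Let $\pi^\circ$ enter the nuisance part and play a least-tried action at every layer and state. Fix $2\le h\le H-1$. For each index $i$, one of the two states $(i,\pm)$ has probability at least $1/(2k)$ at layer $h$ of $\bar\cE_\ell$ under $\pi^\circ$. These $k$ states, with the actions of $\pi^\circ$, carry $k^2$ parameters. Each is sampled with probability at least $1/(2k^2)$, and their counts sum to at most $L/A$. By \eqref{eq:chain} and Jensen's inequality,
\[
\II_\ell^{\pi^\circ}(\cE;\cH_\ell)\ge\frac{H-2}{6\,(L/(Ak^2)+2)}\ge\frac1{6144}\min\{H,S^2AH/L\}.
\]
For $c_0$ small enough, this strictly exceeds \eqref{eq:search}.

\paragraph{Conclusion}
Suppose a policy enters the search part with positive probability. Playing $\pi^\circ$ on that event instead does not increase the regret, which stays positive by \eqref{eq:gap}, and it strictly increases the information. The policy is therefore optimal for neither IDS objective. This comparison also applies to history-dependent policies. By induction the search part is never entered, and \eqref{eq:gap} gives $\BR_L\ge HL\epsilon/4$. \qed

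\section{Proofs for learning a partially erased trajectory}\label{app:main}
\subsection{Proof of Proposition~\ref{prop:proxy}}
Fix $\ell,h,\pi$, condition on $\cD_\ell$, and write $\chi=\chi_{\ell h}$. Let $\nu$ be the law of $z_h^\ell$ and $Q_0$ the joint law of $(\chi,z_h^\ell,s_{h+1}^\ell)$. Define
\[
Q_1(c,y,s)=\PP_\ell(\chi=c)\,\nu(y)\,\E_\ell[P_h(s|y)\mid\chi=c],\qquad
Q_2(c,y,s)=\PP_\ell(\chi=c)\,\nu(y)\,\bar P_{\ell h}(s|y).
\]
By \eqref{eq:indep}, $Q_2$ is the product of the laws of $\chi$ and $(z_h^\ell,s_{h+1}^\ell)$. Thus $\KL(Q_0\|Q_2)\le\II^\pi_\ell(\chi;\cH_\ell)$.

Consider the channel that takes $(\chi,P_h,y)$, draws $s\sim P_h(y)$ and discards $P_h$. It maps the law of $(\chi,P_h,z_h^\ell)$ to $Q_0$. It maps the product of the law of $(\chi,P_h)$ with $\nu$ to $Q_1$. Data processing and \eqref{eq:indep} give
\[
\KL(Q_0\|Q_1)\le\II^\pi_\ell\big((\chi,P_h);z_h^\ell\big)=\II^\pi_\ell(\chi;z_h^\ell\mid P_h)\le\II^\pi_\ell(\chi;\cH_\ell\mid P_h).
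\]
The values of $\chi$ with $Y_{\ell h}=z$ have total probability $\mu_{\ell h}(z)\omega_{\ell h}(z)/n$, and on each of them $\E_\ell[P_h\mid\chi]=P^z_{\ell h}$. Discarding the erased values,
\[
\sum_y\nu(y)g_{\ell h}(y)\le\Hel^2(Q_1,Q_2)\le2\Hel^2(Q_0,Q_1)+2\Hel^2(Q_0,Q_2).
\]
Now use $\Hel^2\le\KL$ and sum over $h$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}
For the regularized form, \eqref{eq:lag} gives $\Delta_\ell(\pi^\ell)\le\lambda\cI_\ell(\pi^\ell)+\Gamma/\lambda+1/L$. Hence $\BR_L\le\lambda\Xi+\Gamma L/\lambda+1$, and the choice of $\lambda$ proves the claim.

For the ratio form, put $a=\Delta_\ell(\pi^\ell)-1/L$ and $b=\cI_\ell(\pi^\ell)$. We show that
\begin{equation}\label{eq:onestep}
a\le2\sqrt{\Gamma b}+2\lambda_0b .
\end{equation}
We may assume $a>0$. If $b=0$, the minimal ratio is infinite, so every policy has $\cI_\ell=0$ and $\Delta_\ell>1/L$. But letting $\lambda\to\infty$ in \eqref{eq:lag} then shows that an optimal policy of $\bar\cE_\ell$ has $\Delta_\ell\le1/L$. Therefore $b>0$.

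Both $\Delta_\ell$ and $\cI_\ell$ are affine under mixing of policies. For $\ISh_\ell$ this holds because the drawn policy is recorded in $\cH_\ell$ and, given $\cD_\ell$, is independent of $\cE$ and the targets. The derivative of the ratio at $\pi^\ell$ toward any $\pi$ is nonnegative. With $\lambda=a/(2b)$, this reads
\[
\Delta_\ell(\pi)-1/L-\lambda\cI_\ell(\pi)\ge a-\lambda b=a/2 .
\]
If $\lambda\ge\lambda_0$, then \eqref{eq:lag} gives $a/2\le2\Gamma b/a$. Otherwise $a<2\lambda_0b$. This proves \eqref{eq:onestep}. Sum it over $\ell$, take expectations and apply Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}
Condition on $\cD_\ell$ and drop the index $\ell$. Put $\varrho=0$ for tabular MDPs and $\varrho=1$ otherwise. The main tool is the following lemma, proved in Appendix~\ref{app:tech}.

\begin{lemma}[Decoupling]\label{lem:dec}
For every layer $h$, set $R\subseteq\cZ$, function $f:\cS\to[0,1]$ and $t\ge2$,
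\begin{multline*}
\sum_{z\notin R}\mu_h(z)\big|(P_h^z(z)-\bar P_h(z))f\big|
\le2tn\sum_{z\notin R}\mu_h(z)g_h(z)\\
+\frac mt\Big[\sum_{z\notin R}\mu_h(z)\Var_{\bar P_h(z)}(f)+\frac54\Big(\varrho\mu_h(R)+\frac1H\Big)\Big]+md\sqrt\gamma .
\end{multline*}
\end{lemma}

Fix $\lambda\ge\lambda_0$ and set $t=\lambda/(6Hn)$. Since $n\le2dH$,
\begin{equation}\label{eq:t}
8mH/t\le\Gamma/\lambda,\qquad\text{and hence}\qquad t\ge8m,\qquad 8mH\varrho/t\le1 .
\end{equation}

\paragraph{Step one}
Let $U_{H+1}=0$ and $c_h=2(H-h)+1$, and define
\[
q_h(z)=\min\{\bar P_h(z)U_{h+1}+\lambda g_h(z),\,c_h\},\qquad U_h(s)=\max_a\{r_h(s,a)+q_h(\phi(s,a))\}.
\]
Then $0\le U_{h+1}\le c_h-1$ and $U_1\le2H$. By backward induction, the greedy policy $\pi$ has $V_\pi^{\bar\cE}+\lambda\IHe(\pi)\ge U_1(s_1)$. It therefore suffices to show that $\E V^\cE_{\pi^*}-U_1(s_1)\le\Gamma/\lambda+1/L$.

Let $R_h=\{z:q_h(z)=c_h\}$ and $f_h=1-U_h/(2H)\in[0,1]$. Define
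\begin{align*}
\mathsf R&=\sum_h\mu_h(R_h),&
\mathsf W&=\sum_h\sum_{z\notin R_h}\mu_h(z)\Var_{\bar P_h(z)}(f_{h+1}),\\
\mathsf B&=\sum_h\sum_{z\notin R_h}\mu_h(z)g_h(z),&
\mathsf E_i&=\sum_h\sum_{z\notin R_h}\mu_h(z)\big|(P^z_h(z)-\bar P_h(z))(f_{h+1})^i\big|\quad(i=1,2).
\end{align*}
Along the optimal trajectory, $U_h(s_h^*)\ge r_h(s_h^*,a_h^*)+q_h(Z_h)$. Given $Z_h=z$, the state $s_{h+1}^*$ has law $P_h^z(z)$. For $z\in R_h$ we have $U_{h+1}-q_h(z)\le-1$ everywhere. Telescoping gives
\begin{equation}\label{eq:tele}
\E V^\cE_{\pi^*}-U_1(s_1)\le\sum_h\E\big[U_{h+1}(s^*_{h+1})-q_h(Z_h)\big]\le2H\mathsf E_1-\lambda\mathsf B-\mathsf R .
\end{equation}

\paragraph{Step two}
Put $b=1+\varrho\mathsf R$ and $\eta=Hmd\sqrt\gamma=1/(4HL)$. Apply Lemma~\ref{lem:dec} with $R=R_h$ to $f_{h+1}$ and to $f_{h+1}^2$, and sum over $h$. Squaring is $2$-Lipschitz on $[0,1]$, so $\Var(f^2)\le4\Var(f)$. We obtain
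\begin{equation}\label{eq:E}
\mathsf E_1\le2tn\mathsf B+\frac mt\Big(\mathsf W+\frac54b\Big)+\eta,\qquad
\mathsf E_2\le2tn\mathsf B+\frac mt\Big(4\mathsf W+\frac54b\Big)+\eta .
\end{equation}

\paragraph{Step three}
Let $T_h(z)=\E[f_{h+1}(s^*_{h+1})^2-f_h(s_h^*)^2\mid Z_h=z]$. Since $U_h(s_h^*)\ge q_h(Z_h)\ge\bar P_h(Z_h)U_{h+1}$, we have $0\le f_h(s_h^*)\le\bar P_h(Z_h)f_{h+1}$. Therefore
\[
\Var_{\bar P_h(z)}(f_{h+1})\le\big|(P_h^z(z)-\bar P_h(z))f_{h+1}^2\big|+T_h(z).
\]
If $Z_h\in R_h$, then $U_h(s_h^*)\ge c_h\ge U_{h+1}(s_{h+1}^*)$. So $T_h\ge0$ on $R_h$. The full sum $\sum_h\sum_z\mu_h(z)T_h(z)$ telescopes to at most $1$. Hence $\mathsf W\le1+\mathsf E_2$.

By \eqref{eq:E} and $t\ge8m$, this implies $\mathsf W\le2+4tn\mathsf B+\frac5{16}b+2\eta$. Substituting into the bound on $\mathsf E_1$ and using $b\ge1$,
\[
\mathsf E_1\le3tn\mathsf B+4mb/t+2\eta .
\]
Finally, \eqref{eq:tele} and \eqref{eq:t} give
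\[
\E V^\cE_{\pi^*}-U_1(s_1)\le(6Htn-\lambda)\mathsf B+\frac{8mH}t+\Big(\frac{8mH\varrho}t-1\Big)\mathsf R+4H\eta\le\frac\Gamma\lambda+\frac1L .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:info}}
Fix $h$ and drop it from the notation, except in $P_h$.

\paragraph{The feature is rarely revealed}
For $j<m$, let $\Phi_\ell$ be the optimal value in \eqref{eq:peel}. The set $G^j_\ell$ is feasible at episode $\ell+1$. For a fixed set the objective is concave in $\mu$, and $\E_\ell\mu_{\ell+1}=\mu_\ell$. Thus $\E_\ell\Phi_{\ell+1}\le\Phi_\ell$.

By \eqref{eq:basis} and Hadamard's inequality, $\Phi_1\le\log\det\Sigma_1(\cZ)\le d\log(1+\gamma)$. Also $\Phi_L\ge d\log\gamma+n_j\mu_L(\cZ\setminus G^j_L)$. Hence $n_j\PP(Z\notin G_L^j)\le d\iota$. Since $\omega_L(z)\le d+\sum_{j<m}2n_j\one\{z\notin G^j_L\}$,
\begin{equation}\label{eq:reveal}
\PP(Y_L\ne\bot)=\frac{\E\,\omega_L(Z)}n\le\frac{2md\iota}n\le\frac{2m\iota}H .
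\end{equation}

\paragraph{Chain rule for a changing target}
Put $Y_0=\bot$ and $p_\ell=\PP(Y_\ell\ne Y_{\ell-1})$. The weights are nondecreasing, so the sequence $(Y_\ell)$ changes at most once, from $\bot$ to $Z$. Thus $\sum_\ell p_\ell=\PP(Y_L\ne\bot)$.

The variable $u$ is independent of $(\cE,\cD_{L+1})$. The two information terms for this layer therefore have expectations $\II(Y_\ell;\cH_\ell\mid\cD_\ell,\xi)$, with $\xi=u$ and $\xi=(u,P_h)$ respectively. For either choice,
\begin{align*}
\sum_\ell\II(Y_\ell;\cH_\ell\mid\cD_\ell,\xi)
&=\sum_\ell\big[\HH(Y_\ell\mid\cD_\ell,\xi)-\HH(Y_\ell\mid\cD_{\ell+1},\xi)\big]\\
&\le\sum_\ell\big[\HH(Y_\ell\mid\cD_\ell,\xi)-\HH(Y_{\ell-1}\mid\cD_\ell,\xi)\big]
\le\sum_\ell\HH(Y_\ell\mid Y_{\ell-1}).
\end{align*}
By Fano's inequality and the bound $p\log(ex/p)\le x$,
\[
\HH(Y_\ell\mid Y_{\ell-1})\le p_\ell\log(eN/p_\ell)\le p_\ell\log(NHL)+\frac1{HL}.
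\]
Sum over $\ell$ using \eqref{eq:reveal}, and then over $h$ and both choices of $\xi$. This gives
$\E\sum_\ell\ISh_\ell(\pi^\ell)\le8m\iota\log(NHL)+4\le\Xi$. \qed

\subsection{Proof of Corollary~\ref{cor:cover}}
The rounded model is a linear MDP with independent layers and at most $N_\delta$ features, so Theorem~\ref{thm:main} applies to it. Its transitions are within $\delta/2$ of the true ones in total variation. Couple the two models step by step. The expected reward of the algorithm over all $HL$ steps changes by at most $(HL)^2\delta/2=1/2$. The optimal value changes by at most $H^2\delta/2$ per episode. The regret thus changes by at most one.

To bound $N_\delta$, take as a basis $d$ features whose absolute determinant is at least half the supremum. In these coordinates $\cZ\subseteq[-2,2]^d$ and $\|P_h(z)-P_h(z')\|_1\le\|z-z'\|_1$. Split $[-2,2]^d$ into $(4d/\delta)^d$ cubes of side $\delta/d$, and take one representative from each occupied cube. \qed

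\subsection{Proof of Theorem~\ref{thm:lower}}
We use the absorbing-state idea of \citet{ZGS} with a product action set. Let $b=\lfloor(d-1)/k\rfloor\ge2$, $\cA=[b]^k$, $p=1/(4H)$ and $\epsilon=\min\{1,\frac k2\sqrt{bH/L}\}$. The initial state $s_1$ pays $0$, and an absorbing state $s_+$ pays $1$. At layer $h$, action $a$ moves from $s_1$ to $s_+$ with probability
\[
\frac1k\sum_{i=1}^kp\big(1+\epsilon\one\{a_i=\theta_{hi}\}\big),
\]
and otherwise stays at $s_1$. The $\theta_{hi}$ are independent and uniform on $[b]$. This model is linear with $\phi(s_1,a)=\frac1k\sum_ie_{(i,a_i)}$ and $\phi(s_+,a)=e_0$. Its dimension is at most $kb+1\le d$, and $N=b^k+1\le d^k$.

Condition on the algorithm's internal randomness. Let $a_h^\ell$ be the action it would take at layer $h$ of episode $\ell$ if still at $s_1$. This action is determined by $\cD_\ell$. Under any policy, the agent remains at $s_1$ throughout the episode with probability at least $1/2$. In particular, the optimal values of $s_+$ and $s_1$ at layer $h+1$ differ by at least $(H-h)/2$. Writing the regret as the expected sum of optimal action-value gaps,
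\begin{equation}\label{eq:lb}
\BR_L\ge\sum_{h,i}\frac{H-h}4\cdot\frac{p\epsilon}k\,\E\sum_\ell\one\{a^\ell_{hi}\ne\theta_{hi}\}.
\end{equation}
Fix $(h,i)$ and all other coordinates of $\theta$. Let $Q_c$ be the law of the data when $\theta_{hi}=c$, and $Q_0$ the law when the corresponding indicator is deleted. Let $T_c=\sum_\ell\one\{a^\ell_{hi}=c\}$. The chain rule and the $\chi^2$ bound for Bernoulli laws give $\KL(Q_0\|Q_c)\le2p\epsilon^2k^{-2}\E_{Q_0}T_c$. By the inequalities of Pinsker and Jensen,
\[
\frac1b\sum_{c=1}^b\E_{Q_c}T_c\le\frac Lb+L\sqrt{\frac{p\epsilon^2L}{k^2b}}\le\frac{3L}4 .
\]
Each expectation in \eqref{eq:lb} is thus at least $L/4$, so $\BR_L\ge(H-1)\epsilon L/128\ge H\epsilon L/256$. Since $kb\ge d/4$, we have $\epsilon\ge\frac14\min\{1,\sqrt{kdH/L}\}$, and the claim follows. \qed

\section{Proofs of technical lemmas}\label{app:tech}
Fix $\ell$, $h$ and $R\subseteq\cZ$, and drop the indices $\ell,h$. Put $\beta=\varrho\mu(R)+1/H$. For $j\in[m]$ let
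\[
F_j=G^j\setminus R,\qquad K_j(z,y)=z^\top\Sigma(F_j)^{-1}y,\qquad\tau_j(z)=K_j(z,z).
\]
The definition of $\Sigma(F_j)$ and Cauchy--Schwarz give
\begin{equation}\label{eq:lev}
\sum_{z\in F_j}\mu(z)\tau_j(z)\le d,\qquad\sum_{z\in F_j}\mu(z)K_j(z,y)^2\le\tau_j(y),\qquad K_j(z,y)^2\le\tau_j(z)\tau_j(y).
\end{equation}

\subsection{Leverages after deletion}
\begin{lemma}\label{lem:stable}
For every $j\in[m]$, $\ \sum_{z\in F_j}\mu(z)(\tau_j(z)-n_j)_+\le n_j\beta$.
\end{lemma}
\begin{proof}
For $j=m$, the sum is at most $d\le n_m/H$. Let $j<m$ and $Q=\{z\in F_j:\tau_j(z)>n_j\}$. The matrix
\[
W=\Sigma(F_j)^{-1/2}\big(\Sigma(F_j)-\Sigma(F_j\setminus Q)\big)\Sigma(F_j)^{-1/2}
\]
satisfies $0\preceq W\prec I$, so $\operatorname{tr}W\le-\log\det(I-W)$. Also $\Sigma(F_j)\preceq\Sigma(G^j)$, and $F_j\setminus Q$ is feasible in \eqref{eq:peel}. Therefore
\[
\sum_{z\in Q}\mu(z)\tau_j(z)=\operatorname{tr}W\le\log\det\Sigma(G^j)-\log\det\Sigma(F_j\setminus Q)\le n_j\big(\mu(R)+\mu(Q)\big).
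\]
Subtracting $n_j\mu(Q)$ gives the bound $n_j\mu(R)$.

In the tabular case, $\tau_j(z)=1/(\gamma+\mu(z))$ for $z\in F_j$, whatever $R$ is. The sum is then at most its value for $R=\emptyset$, which we have just shown to be zero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dec}}
Write
\[
\delta(z,y)=(P^z(y)-\bar P(y))f,\qquad D(z,y)=\Hel^2(P^z(y),\bar P(y)),\qquad\sigma(y)^2=\Var_{\bar P(y)}(f)\le\tfrac14 .
\]
Total variation is at most $\Hel$, which gives the first inequality below. For the second, multiply the identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ by $f-\E_pf$, sum over states and apply Cauchy--Schwarz, with $p=\bar P(y)$ and $q=P^z(y)$. Thus
\begin{equation}\label{eq:hel}
|\delta(z,y)|\le\sqrt{D(z,y)},\qquad|\delta(z,y)|\le2\sigma(y)\sqrt{D(z,y)}+D(z,y).
\end{equation}

The sets $C_j=\{z\notin R:\omega(z)=n_j\}$ partition $\cZ\setminus R$, and $C_j\subseteq F_j$. Fix $j$ and abbreviate $F=F_j$, $K=K_j$, $\tau=\tau_j$, $\Sigma=\Sigma(F_j)$.

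\paragraph{Expanding a feature}
By \eqref{eq:basis}, $\delta(z,y)=\theta_z^\top y$ for a vector $\theta_z\in[-1,1]^d$. The identity $z=\Sigma\Sigma^{-1}z$ yields
\[
\delta(z,z)=\sum_{y\in F}\mu(y)K(z,y)\delta(z,y)+\gamma\theta_z^\top\Sigma^{-1}z .
\]
Since $\Sigma\succeq\gamma I$, the last term has absolute value at most $\sqrt{\gamma d\,\tau(z)}$. By \eqref{eq:lev} and Cauchy--Schwarz,
\begin{equation}\label{eq:expand}
\sum_{z\in C_j}\mu(z)|\delta(z,z)|\le\sum_{z\in C_j,\,y\in F}\mu(z)\mu(y)|K(z,y)||\delta(z,y)|+d\sqrt\gamma .
\end{equation}

\paragraph{Bounding each pair}
Use the first inequality in \eqref{eq:hel} when $|K(z,y)|>2n_j$, and the second otherwise. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:pair}
|K(z,y)||\delta(z,y)|\le(t+2)n_jD(z,y)+\frac{K(z,y)^2}{tn_j}\Big(\sigma(y)^2+\frac14\one\{|K(z,y)|>2n_j\}\Big).
\end{equation}
By \eqref{eq:lev} and Lemma~\ref{lem:stable},
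\[
\sum_{z,y\in F}\mu(z)\mu(y)K(z,y)^2\sigma(y)^2\le\sum_{y\in F}\mu(y)\tau(y)\sigma(y)^2\le n_j\sum_{y\notin R}\mu(y)\sigma(y)^2+\frac{n_j\beta}4 .
\]
If $|K(z,y)|>2n_j$, then $\tau(z)>2n_j$ or $\tau(y)>2n_j$. Moreover $\tau\one\{\tau>2n_j\}\le2(\tau-n_j)_+$. By symmetry of $K$, \eqref{eq:lev} and Lemma~\ref{lem:stable},
\[
\sum_{z,y\in F}\mu(z)\mu(y)K(z,y)^2\one\{|K(z,y)|>2n_j\}\le2\sum_{y\in F}\mu(y)\tau(y)\one\{\tau(y)>2n_j\}\le4n_j\beta .
\]

\paragraph{Summing}
Insert \eqref{eq:pair} and the last two displays into \eqref{eq:expand}. Using $t+2\le2t$ and $n_j=\omega(z)$ on $C_j$,
\[
\sum_{z\in C_j}\mu(z)|\delta(z,z)|\le2t\sum_{y\notin R}\mu(y)\sum_{z\in C_j}\mu(z)\omega(z)D(z,y)+\frac1t\Big[\sum_{y\notin R}\mu(y)\sigma(y)^2+\frac54\beta\Big]+d\sqrt\gamma .
\]
Sum over $j\in[m]$ and use $\sum_z\mu(z)\omega(z)D(z,y)=n\,g(y)$. \qed

\end{document}
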